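# From Alignments to Mixtures: How Stable Can Graphon Mixup Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphon mixup generates training graphs from an interpolation of two graphons. Since a graphon is identified only up to a relabeling of its vertices, it is unclear whether this interpolation can depend stably on the two models. We study this question in cut distance for all rules, linear or not, that return the two models at the endpoints. We prove that, for all small $\delta$, every continuous rule mixes some pair of graphons at distance at most $\delta$ into a graphon at distance at least $c/\sqrt{\log(1/\delta)}$ from both. In particular, no Hölder continuous rule leaves every graphon unchanged when it is mixed with itself. Conversely, we construct a continuous rule whose error is $O\big((\log\log(1/\delta)/\log(1/\delta))^{1/4}\big)$. The optimal error therefore lies between two powers of $1/\log(1/\delta)$, although its exact exponent remains open. Finally, we show that graphon mixtures remove the obstruction. Linear interpolation under a suitable random alignment leaves equal inputs unchanged, and its output distribution is Hölder continuous. The results are worst-case statements about dense graphons, and we do not claim that the constructions are efficient.

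## 1. Introduction

Mixup enlarges a training set by interpolating between examples. For graphs, a common approach is to interpolate their generative models. G-Mixup (Han et al., 2022) estimates a graphon for each class and samples from a convex combination of two estimates. Azizpour, Ramezanpour and Segarra (2026) first split each class into the components of a graphon mixture, and then interpolate components. Other methods interpolate vectors of motif densities (Ramezanpour et al., 2025) or use optimal transport to align the inputs (Ma et al., 2023).

Such an interpolation should depend only on the two models, and it should change little when they are replaced by good estimates. It should also stay close to its inputs when they are close to each other. However, the expression $\lambda U+(1-\lambda)W$ requires an alignment of two latent spaces, and the data provide none. The guarantee of Han et al. (2022) controls motif densities once an alignment has been fixed. It does not address the stability of that choice.

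The question also concerns the geometry of graph limits. A continuous interpolation rule that fixes equal inputs is called an equiconnecting function (Dugundji, 1965). It contracts each small ball inside a larger one. Quantitative contraction of this kind is a basic tool in Riemannian geometry (Grove and Petersen, 1988). For the Gromov–Hausdorff space, Ishiki (2026) recently proved the absolute retract property, which gives continuous interpolation without a rate. We are not aware of earlier quantitative bounds for graphon space.

We prove such bounds in both directions and show how randomization circumvents them. Our contributions are the following.

- We construct loops of block models of diameter at most $\delta$ that cannot be contracted within distance $c/\sqrt{\log(1/\delta)}$. This limits every continuous mixup rule. It also excludes lossless Hölder encodings of graphons into a convex latent space with a Hölder decoder.
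- We construct one continuous rule on all graphons whose error is at most $(\log(1/\delta))^{-1/4+o(1)}$.
- We construct a rule whose output is a graphon mixture. It uses ordinary linear interpolation, fixes equal inputs, and is Hölder continuous in Wasserstein distance.

## 2. Preliminary

### 2.1 Graphon

A graphon is a symmetric measurable function $W:\Omega^2\to[0,1]$ on a standard probability space. For a kernel $\Delta$, we use the cut norm
$$\|\Delta\|_\square=\sup_{|f|,|g|\le1}\Big|\iint\Delta(x,y)f(x)g(y)\Big|,$$
which is within a factor of four of the version defined with sets.

An *alignment* of $U$ and $W$ is a coupling $\pi$ of their latent spaces. Its *cost* is the cut norm of $U(x,y)-W(x',y')$, where $(x,x')$ and $(y,y')$ are independent with law $\pi$. The cut distance $d_{\rm cut}(U,W)$ is the infimum of these costs, and the infimum is attained. Identifying graphons at distance zero gives a compact metric space $\mathcal W$ of diameter one (Lovász, 2012; Janson, 2013).

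Pulling a kernel back along a measure-preserving map preserves its cut norm. Costs therefore satisfy the triangle inequality under any joint law. If $T_\Delta$ is the integral operator of a symmetric kernel with $|\Delta|\le1$, then
$$\|\Delta\|_\square\le\|T_\Delta\|_{\rm op}\le\|\Delta\|_\square^{1/4}.\tag{1}$$
For the second inequality, write $\operatorname{tr}T_\Delta^4$ as an integral over a four-cycle and fix two adjacent vertices.

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute.

### 2.2 Graph Mixup

A *mixup rule* is a map $M:\mathcal W\times\mathcal W\times[0,1]\to\mathcal W$ with
$$M(U,W,1)=U,\qquad M(U,W,0)=W.$$
It is *idempotent* if $M(W,W,\lambda)=W$ for all $W$ and $\lambda$. Its *drift* is
$$\omega_M(\delta)=\sup\{d_{\rm cut}(M(U,W,\lambda),U):\ d_{\rm cut}(U,W)\le\delta,\ \lambda\in[0,1]\}.$$

Small drift and continuity are easy to obtain separately. Linear interpolation under an optimal alignment has drift at most $\delta$. Under the independent alignment it is Lipschitz, but not idempotent.

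**Sorting by degree.** This common alignment is discontinuous. Take $U(x,y)=xy$ and $W(x,y)=\frac12+\frac14s(x)s(y)+\eta(x+y)$, where $s:[0,1]\to\{\pm1\}$ has mean zero and $\eta>0$ is small. Both graphons are already sorted. As $\eta\to0$, the limit of $W$ in $\mathcal W$ does not depend on $s$. Yet the limiting triangle density of $(U+W)/2$ is strictly increasing in $(\int xs(x)\,dx)^2$.

## 3. Methods

Section 3.1 shows that continuity forces a large drift. Section 3.2 constructs a continuous rule with controlled drift, and Section 3.3 treats rules whose output is a mixture.

### 3.1 A Lower Bound for Every Continuous Rule

**Theorem 3.1 (Continuity forces logarithmic drift).** *There are $c,\delta_0>0$ such that every continuous mixup rule satisfies*
$$\omega_M(\delta)\ge\frac{c}{\sqrt{\log(1/\delta)}}\qquad(0<\delta\le\delta_0).$$
*The inputs witnessing this bound can be chosen to be stochastic block models with $O(\delta^{-1}\log(1/\delta))$ blocks.*

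The proof is given in Appendix A. It uses a graphon with a cyclic symmetry of order $p\approx1/\delta$, together with a marker that records a position on a circle. Turning the marker by $1/p$ of a revolution traces a short closed loop in $\mathcal W$. We attach an integer winding number to this loop and show that it survives perturbations of size $c/\sqrt{\log p}$. Code-like constructions at this scale also underlie lower bounds for weak regularity and graphon estimation (Conlon and Fox, 2012; Klopp and Verzelen, 2019).

**Corollary 3.2 (No stable latent interpolation).** *No idempotent mixup rule is Hölder continuous, for any positive exponent. Moreover, let $\mathrm{Enc}$ map $\mathcal W$ into a normed space, and let $\mathrm{Dec}$ map the convex hull of its image to $\mathcal W$, with $\mathrm{Dec}\circ\mathrm{Enc}=\mathrm{id}$. Then the two maps are not both Hölder continuous.*

*Proof.* Comparing $M(U,W,\lambda)$ with $M(U,U,\lambda)=U$ shows that an idempotent $\alpha$-Hölder rule has drift at most a constant times $\delta^\alpha$. For the second claim, consider the rule $\mathrm{Dec}(\lambda\,\mathrm{Enc}\,U+(1-\lambda)\,\mathrm{Enc}\,W)$. ∎

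The latent space here may be infinite-dimensional, so adding motifs or learned features does not help.

### 3.2 Continuous Mixup with Logarithmic Drift

**Theorem 3.3 (Logarithmic drift is achievable).** *There is a continuous idempotent mixup rule, with $M(U,W,\lambda)=M(W,U,1-\lambda)$, such that for all sufficiently small $\delta$,*
$$\omega_M(\delta)\le C\left(\frac{\log\log(1/\delta)}{\log(1/\delta)}\right)^{1/4}.$$

The proof is given in Appendix B. Thus, for a continuous rule to guarantee a small drift $\varepsilon$, inputs within $\exp(-c\varepsilon^{-2})$ are necessary, and inputs within $\exp(-C\varepsilon^{-4}\log(1/\varepsilon))$ suffice.

There is also a purely geometric consequence. Let $\varrho(\delta)$ be the infimum of the radii $R$ such that every closed $\delta$-ball in $\mathcal W$ contracts inside the concentric $R$-ball. Proposition A.2 and Theorem 3.3 give
$$c\,(\log(1/\delta))^{-1/2}\le\varrho(\delta)\le(\log(1/\delta))^{-1/4+o(1)}.$$

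The construction represents a graphon by moments of its spectral embedding, in the spirit of the spectral regularity lemma of Szegedy (2011). These moments are defined up to a rotation. We merge two rotation orbits by a flow that decreases their distance, following the strategy of Grove and Petersen (1988).

To bound the length of the flow, we compare the distance between two orbits with the distance between their convex hulls. The support functions of these hulls are the max filters of Cahill et al. (2022), who proved stability for finite groups. Qaddura (2024) obtained local results for compact groups. We need an explicit constant for the orthogonal group, which we obtain by counting level crossings, a method described by Yomdin and Comte (2004).

### 3.3 Mixture-Valued Mixup

Data augmentation only requires samples, so the output may as well be a graphon mixture, meaning a probability measure on $\mathcal W$. We compare mixtures in the 1-Wasserstein distance $\mathsf W_1$ induced by $d_{\rm cut}$. To exclude the trivial rule that returns one of its inputs at random, we require every component to be a linear interpolation with the prescribed weight.

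**Theorem 3.4 (Random alignment is Hölder stable).** *There is an assignment of a mixture $\mathbf M(U,W,\lambda)$ to each $(U,W,\lambda)\in\mathcal W^2\times[0,1]$ with the following properties.*

1. *It is the law of the graphon $\lambda U(x,y)+(1-\lambda)W(x',y')$ under a random alignment whose law does not depend on $\lambda$.*
2. *$\mathbf M(W,W,\lambda)$ is the point mass at $W$.*
3. *With $h=d_{\rm cut}(U,U')+d_{\rm cut}(W,W')$,*
$$\mathsf W_1\big(\mathbf M(U,W,\lambda),\mathbf M(U',W',\lambda')\big)\le Ch^{1/80}+|\lambda-\lambda'|.$$

The proof is given in Appendix C. The rule draws a rotation by the exponential mechanism (McSherry and Talwar, 2007) and aligns the rotated spectral embeddings by entropic optimal transport. Our stability argument for the transport plan is a standard use of strong convexity; see Eckstein and Nutz (2022).

## 4. Conclusion

We showed that an idempotent interpolation of unlabeled graphons can be continuous but never Hölder continuous, and that its best possible drift lies between two inverse powers of a logarithm. Graphon mixtures were introduced into mixup to describe heterogeneous classes. Theorem 3.4 gives them a second role: they permit a Hölder stable interpolation, which no idempotent rule returning a single graphon can provide. Appendix D discusses what remains open.

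## Appendix A. Proof of Theorem 3.1

### A.1 The Loop

Let $p$ be a large integer. Set $L=\lceil9\sqrt{\log p}\rceil$, $q=L^2$ and $\kappa(t)=\cos(2\pi t/p)$. There are $a_1,\dots,a_q\in\mathbb Z_p$ such that
$$\frac1q\sum_{j=1}^q\big(\kappa(a_js)-\kappa(a_jt)\big)^2\ge\frac12\qquad\text{whenever }s\ne\pm t\text{ in }\mathbb Z_p.\tag{2}$$
Indeed, for independent uniform $a_j$, each term lies in $[0,4]$ and has mean at least one. By Hoeffding's inequality, (2) fails for some pair with probability at most $p^2e^{-q/32}<1$.

Let $\Omega$ be the disjoint union of four parts, each uniform with mass $1/4$. The parts $\Omega_1=\{o_1\}$ and $\Omega_2=\{o_2\}$ are single atoms, $\Omega_3=[q]\times\mathbb Z_p$, and $\Omega_4=\mathbb Z_p$. Write $\tau(x)=i$ for $x\in\Omega_i$.

For $\theta\in[0,1]$, give each point of $\Omega_3\cup\Omega_4$ a label in $[-1,1]^2$. The label $\ell_\theta(j,z)$ is the $j$-th point of the grid $\{1/L,2/L,\dots,1\}^2$. For $b\in\Omega_4$, put
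$$\ell_\theta(b)=\Big(\cos\frac{2\pi(b+\theta)}p,\ \sin\frac{2\pi(b+\theta)}p\Big).$$
Define a symmetric kernel by
$$K_\theta((j,z),b)=\kappa(a_jb-z),\qquad K_\theta(x,o_k)=\ell_\theta(x)_k\quad(x\in\Omega_3\cup\Omega_4),$$
with all remaining entries zero. Our graphons are
$$W_\theta(x,y)=\frac{\tau(x)+\tau(y)}{10}+\frac{K_\theta(x,y)}{40}.$$
They have $O(p\log p)$ blocks and satisfy $\|W_\theta-W_{\theta'}\|_\infty\le|\theta-\theta'|/p$.

Let $\psi$ fix $o_1$ and $o_2$, and set $\psi(b)=b+1$ and $\psi(j,z)=(j,z+a_j)$. This map preserves measure, and $W_1(x,y)=W_0(\psi x,\psi y)$. Hence $\theta\mapsto W_\theta$ is a closed loop in $\mathcal W$ of diameter at most $1/p$.

### A.2 Near-Symmetries Have an Integer Shift

For random points $x,x'$, each distributed according to the measure on $\Omega$, let $\mathrm{cost}(x,x')$ be the cost of their joint law as an alignment of $W_0$ with itself.

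**Lemma A.1 (Rigidity).** *There is $c_1>0$ such that the following holds for large $p$, with $\gamma=c_1/L$. If $\mathrm{cost}(x,x')\le\gamma$, there is a unique integer $s=s(x,x')$ with*
$$|s|\le p/10,\qquad\Pr(x,x'\in\Omega_4,\ x'=x+s)\ge0.95/4.\tag{3}$$
*It satisfies $s(x',x)=-s(x,x')$. If all three pairs among $x,x',x''$ have cost at most $\gamma$, then $s(x,x'')=s(x,x')+s(x',x'')$.*

*Proof.* Drop the subscript from $K_0$ and $\ell_0$, and let $(y,y')$ be an independent copy of $(x,x')$. For every test function $|g|\le1$,
$$\mathbb E_{x,x'}\Big|\mathbb E_{y,y'}\big[(W_0(x,y)-W_0(x',y'))\,g(y,y')\big]\Big|\le\gamma.\tag{4}$$

*Parts and labels.* Degrees in different parts differ by at least $1/20$. Taking $g=1$ gives $\Pr(\tau(x)\ne\tau(x'))\le20\gamma$. Next take $g=\mathbf 1\{y=y'=o_k\}$, an event of probability at least $1/5$ when $c_1$ is small. Summing over $k=1,2$ gives
$$\mathbb E\big[|\ell(x)-\ell(x')|\ ;\ \tau(x)=\tau(x')\in\{3,4\}\big]\le400\gamma.\tag{5}$$
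Define the events
$$F=\{x,x'\in\Omega_4\},\qquad E_j=\{y,y'\in\{j\}\times\mathbb Z_p\},\qquad E=\bigcup_jE_j.$$
Distinct grid points are at least $1/L$ apart. Therefore
$$\Pr(F)\ge\tfrac14-20\gamma,\qquad\Pr(E)\ge\tfrac14-420c_1.\tag{6}$$

*From cut norm to $L^2$.* For $(b,b')\in F$ and $((j,z),(j,z'))\in E_j$, put
$$R=\kappa(a_jb-z)-\kappa(a_jb'-z').$$
The addition formula for the cosine gives $R=\sum_{i=1}^4\alpha_{ij}(b,b')h_i(z,z')$ with $|\alpha_{ij}|,|h_i|\le1$. Setting $r_{ij}(b,b')=\int_{E_j}Rh_i$, we get $\int_{E_j}R^2\le\sum_i|r_{ij}|$.

Apply (4) with $g=\sum_j\xi_jh_i\mathbf 1_{E_j}$, where $\xi_j=\pm1$. This yields $\int_F|\sum_j\xi_jr_{ij}|\le40\gamma$. For independent uniform signs, the Khintchine and Cauchy–Schwarz inequalities give
$$\mathbb E_\xi\Big|\sum_j\xi_jr_{ij}\Big|\ge\frac1{\sqrt2}\Big(\sum_jr_{ij}^2\Big)^{1/2}\ge\frac1{\sqrt2L}\sum_j|r_{ij}|.$$
Hence $\int_F\int_ER^2=O(L\gamma)=O(c_1)$, and so
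$$\int_F\int_E|R|=O(\sqrt{c_1}).\tag{7}$$

*Differences are preserved up to sign.* Let $(b_1,b_1')$ and $(b_2,b_2')$ be independent copies of $(x,x')$ conditioned on $F$. Averaging over $z$ gives
$$\int_{\{j\}\times\mathbb Z_p}K(y,b_1)K(y,b_2)\,dy=\frac{\kappa(a_j(b_1-b_2))}{8q},$$
and the same holds for the primed variables. Compare the two integrals on $E_j$ using (7), and bound the rest using (6). Summing over $j$ gives
$$\mathbb E\,\frac1q\sum_j\big|\kappa(a_j(b_1-b_2))-\kappa(a_j(b_1'-b_2'))\big|=O(\sqrt{c_1}).$$
By (2), the average over $j$ is at least $1/4$ unless $b_1-b_2=\pm(b_1'-b_2')$. This relation therefore holds with probability $1-O(\sqrt{c_1})$.

*The sign is positive.* Let $|t|_p$ be the distance from $t$ to $p\mathbb Z$. We have $|\ell(b)-\ell(b')|\ge4|b-b'|_p/p$. By (5) and Markov's inequality,
$$|b_i-b_i'|_p\le\sqrt\gamma\,p\quad(i=1,2)\tag{8}$$
with probability $1-O(\sqrt\gamma)$. Under (8), the negative sign forces $|2(b_1-b_2)|_p\le2\sqrt\gamma\,p$. This has probability $O(\sqrt\gamma+1/p)$, because $b_1$ is independent of $b_2$ and has point masses at most $2/p$.

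For small $c_1$ and large $p$, it follows that $\Pr(b_1'-b_1=b_2'-b_2)\ge0.99$. Some residue $s$ then has $\Pr(b_1'-b_1=s)\ge0.99$. Together with (6) and (8), this proves (3).

Uniqueness and antisymmetry follow from $\Pr(x\in\Omega_4)=1/4$ and the form of (3). For additivity, the events (3) for $(x,x')$ and $(x',x'')$ both lie in $\{x'\in\Omega_4\}$, so their intersection has probability at least $0.9/4$. This intersection lies in $\{x\in\Omega_4\}$ and must meet the event for $(x,x'')$. Additivity thus holds modulo $p$. It holds in the integers because all three shifts have absolute value at most $p/10$. ∎

### A.3 The Winding Number

**Proposition A.2.** *For large $p$, the loop $\theta\mapsto W_\theta$ is not null-homotopic in the open ball of radius $\gamma/4$ around $W_0$.*

*Proof.* Suppose that a continuous map from the cylinder $(\mathbb R/\mathbb Z)\times[0,1]$ into this ball equals the loop at the bottom and is constant at the top. Put $\eta=\gamma/(8p)$. Take a square grid $\mathbb Z_N\times\{0,\dots,N\}$ on the cylinder, with $N\ge8/\gamma$ so large that adjacent vertices have images at distance less than $\eta$.

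For each vertex $v$, choose a representative graphon and an alignment $\pi_v$ with $W_0$ of cost at most $\gamma/4$. For each edge $e$, choose an alignment $\sigma_e$ of its endpoints of cost at most $\eta$. We make specific choices on the boundary.

- On the top row, use the same representative and the same $\pi_v$ everywhere, and identity alignments on the edges.
- On the bottom row, use $W_{i/N}$ for $0\le i<N$, with each $\pi_v$ the identity. Use identity alignments on the edges, except on the edge from $N-1$ to $0$, where we use $\psi$.

Consider a walk $v_0,\dots,v_k$ with $k\le4p$. Glue its edge alignments into a Markov chain $y_0,\dots,y_k$. Given this chain, independently draw $x_i\in\Omega$ from $\pi_{v_i}$ conditioned on $y_i$. Every pair satisfies
$$\mathrm{cost}(x_i,x_j)\le\gamma/2+k\eta\le\gamma.$$
The law of $(x_{i-1},x_i)$ depends only on the directed edge $e$ traversed. Lemma A.1 therefore assigns it an integer $s(e)$, which changes sign when $e$ is reversed. By additivity, the sum of $s(e)$ along the walk is $s(x_0,x_k)$, and its absolute value is at most $p/10$.

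Now walk $p$ times around one grid square. The sum around the square is an integer of absolute value at most $1/10$, so it is zero. Adding all squares shows that the sums along the top and bottom rows agree.

On a top edge the pair $(x_{i-1},x_i)$ is exchangeable, so its shift is zero. On the bottom row all shifts are zero except the last, which is one. This is a contradiction. ∎

To prove Theorem 3.1, take $p=\lceil1/\delta\rceil$. The map $(\theta,\lambda)\mapsto M(W_0,W_\theta,\lambda)$ contracts the loop, so it must leave the ball. Hence $\omega_M(\delta)\ge c_1/(4L)$. ∎

## Appendix B. Proof of Theorem 3.3

### B.1 Spectral Features

Fix $\varepsilon\in(0,1]$ and put $r=2\lceil\varepsilon^{-2}\rceil$. Let $S_W$ be the kernel of $f(T_W)$, where $f(t)=\operatorname{sign}(t)(|t|-\varepsilon)_+$. We use the same symbol for its operator. Then $\|T_W-S_W\|_{\rm op}\le\varepsilon$, and $S_W$ has rank at most $r/2$. Expanding in eigenfunctions gives $\|S_W(x,\cdot)\|_2\le\|W(x,\cdot)\|_2\le1$ almost everywhere.

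Choose a linear isometry $\iota$ from the range of $S_W$ into $\mathbb R^r$, and define
$$\phi_W(x)=\iota\big(S_W(x,\cdot)\big).$$
These features lie in the unit ball and are determined up to $O(r)$. The construction commutes with pulling $W$ back along a measure-preserving map.

**Lemma B.1 (Stability of features).** *Suppose $U$ and $W$ are defined on the same space and $\|U-W\|_\square\le\delta$. Use one isometry $\iota$ on the sum of the ranges of $S_U$ and $S_W$. Then $\|\phi_U-\phi_W\|_{L^2}\le\sqrt r\,\delta^{1/4}$.*

*Proof.* The sum of the ranges has dimension at most $r$, so $\iota$ exists. Let $(\alpha_i,u_i)$ and $(\beta_j,w_j)$ be complete orthonormal eigensystems of $T_U$ and $T_W$. Then
$$\|\phi_U-\phi_W\|_{L^2}^2=\|S_U-S_W\|_{\rm HS}^2=\sum_{i,j}(f(\alpha_i)-f(\beta_j))^2\langle u_i,w_j\rangle^2.$$
Since $f$ is 1-Lipschitz, each term is at most $\langle u_i,(T_U-T_W)w_j\rangle^2$. The nonzero terms lie in at most $r/2$ rows and $r/2$ columns. The sum is thus at most $r\|T_U-T_W\|_{\rm op}^2$, and (1) applies. ∎

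### B.2 Merging Two Orbits

Let $G=O(n)$ act orthogonally on a Euclidean space $V$ of dimension $N$. Assume that the matrix entries of the action are polynomials of degree at most $k$ in the entries of $g$, where $k\ge1$. Put
$$D(u,w)=\min_{g\in G}|u-gw|,\qquad B=(2k+2)^{2n^2+1},\qquad\Lambda=N^{3/2}B.$$

We use two facts about a subset of $\mathbb R^m$ defined by polynomial equations of degree at most $d$. It has at most $d(2d-1)^{m-1}$ connected components (Milnor, 1964). Any two points in one component are joined within it by a continuous semialgebraic path, which is differentiable outside finitely many parameter values (Bochnak et al., 1998).

**Lemma B.2 (Orbits and their convex hulls).** *For all $u,w\in V$,*
$$D(u,w)\le\Lambda\max\{\operatorname{dist}(u,\operatorname{conv}Gw),\ \operatorname{dist}(w,\operatorname{conv}Gu)\}.$$

*Proof.* Call the maximum $\eta$. By invariance and convexity, each hull lies within $\eta$ of the other. Hence
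$$F(x)=\max_g\langle x,gu\rangle-\max_g\langle x,gw\rangle$$
satisfies $|F|\le\eta\sqrt N$ on $[-1,1]^N$. Almost everywhere, the two maxima are differentiable, with gradients in $Gu$ and $Gw$. At such points $|\nabla F|\ge D(u,w)$.

We claim that on any line $x_t=x+te$, the equation $F(x_t)=a$ has at most $B$ solutions, except for finitely many values $a$.

Let $Z$ consist of the triples $(t,g,g')\in\mathbb R\times G^2$ such that $g$ is a critical point of $g\mapsto\langle x_t,gu\rangle$ and $g'$ is a critical point of $g'\mapsto\langle x_t,g'w\rangle$. The tangent directions at $g$ are $gY$ with $Y$ antisymmetric. Thus $Z$ is defined by equations of degree at most $k+1$ in $2n^2+1$ variables. Put
$$f_0=\langle x_t,gu-g'w\rangle,\qquad f_1=\langle e,gu-g'w\rangle.$$
By criticality, $df_0=f_1\,dt$ along paths in $Z$. So $f_0$ is constant on each component of $Z\cap\{f_1=0\}$. Exclude these finitely many values.

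For any other $a$, the function $f_1$ does not vanish on $Z\cap\{f_0=a\}$, so $t$ is constant on each component of this set. There are at most $B$ components. Every solution of $F(x_t)=a$, together with two maximizers, gives a point of this set. This proves the claim.

The total variation of a Lipschitz function on an interval is the integral over $a$ of the number of its preimages of $a$. Hence $\int_{-1}^1|\partial_iF|\,dx_i\le2B\eta\sqrt N$ on each coordinate segment of the cube. Averaging $D(u,w)\le\sum_i|\partial_iF|$ over the cube finishes the proof. ∎

**Lemma B.3 (Merging flow).** *There is a continuous map $\Psi:V^2\times[0,1]\to V^2$, equivariant under $G\times G$ and under exchange of the factors, such that*
$$\Psi(z,0)=z,\qquad D(\Psi(z,s))=(1-s)D(z),\qquad|\Psi(z,s)-z|\le2\Lambda D(z).$$

*Proof.* We use the pseudo-gradient construction of Chang (1981). Let $z=(u,w)$ with $D(z)>0$. For a minimizing $g$, the gradient of $(u,w)\mapsto|u-gw|$ is
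$$v_g(z)=\frac{(u-gw,\ w-g^{-1}u)}{D(z)}.$$
By Lemma B.2, every convex combination of these gradients has norm at least $1/\Lambda$. Let $v$ be the point of least norm in their compact convex hull. The unit vector $\xi=-v/|v|$ satisfies $\langle\xi,v_g(z)\rangle\le-1/\Lambda$ for all minimizers $g$.

Limits of minimizers are minimizers. So for all $z'$ near $z$, and all minimizers $g$ at $z'$,
$$|\xi|\le1,\qquad\langle\xi,v_g(z')\rangle\le-1/(2\Lambda).\tag{9}$$
These conditions are convex in $\xi$, and they are respected by the compact group generated by $G\times G$ and the exchange. A partition of unity, followed by averaging over this group, gives a smooth equivariant vector field on $\{D>0\}$ satisfying (9) everywhere.

Along an integral curve, the upper right derivative of $D$ is at most $-1/(2\Lambda)$, as one sees by holding a minimizer fixed. The curve has speed at most one. It therefore converges to a point with $D=0$ within time $2\Lambda D(z)$.

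Define $\Psi(z,s)$ as the point on this curve where $D=(1-s)D(z)$, and put $\Psi(z,s)=z$ if $D(z)=0$. Continuous dependence of the flow and strict decrease of $D$ give continuity when $D(z)>0$ and $s<1$. The bound
$$|\Psi(z,s)-\Psi(z,s')|\le2\Lambda D(z)|s-s'|$$
gives continuity at the remaining points. ∎

### B.3 Merging Two Graphons at One Scale

**Lemma B.4.** *For $\varepsilon\le1/2$, put $K=\exp(C\varepsilon^{-4}\log(1/\varepsilon))$ with $C$ sufficiently large. There is a continuous map $\Phi:\mathcal W^2\times[0,1]\to\mathcal W^2$, commuting with exchange of the factors, with the following properties. Starting from a pair at distance $\delta$:*

1. *the pair is unchanged at time $0$, and its components are equal at time $1$;*
2. *its components stay within $K\delta^{1/4}$ of each other;*
3. *each component stays within $6\varepsilon+K\delta^{1/4}$ of its starting point.*

*Proof.* **Encoding.** Let $n=r+1$ and $m=r^2$. Let $\sigma$ be the uniform probability measure on the unit sphere in $\mathbb R^n$. Lift the features to the sphere by
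$$\tilde\phi=\big(\phi/2,\ \sqrt{1-|\phi|^2/4}\big),$$
which is a 1-Lipschitz operation on the unit ball. Define
$$P(a,b)=\frac{(1+\langle a,b\rangle)^m}{\int(1+\langle a',b\rangle)^m\,d\sigma(a')}.$$
The denominator is independent of $b$ and is at least one by Jensen's inequality. So $0\le P\le2^m$, and $P$ is $m2^m$-Lipschitz in $b$.

Attach to each vertex $x$ a random point $a$ of the sphere with density $P(\cdot,\tilde\phi_W(x))$. Given $x$, the variable $(1+\langle a,\tilde\phi_W(x)\rangle)/2$ has law $\mathrm{Beta}(m+r/2,r/2)$. Hence
$$\mathbb E|a-\tilde\phi_W(x)|^2=\frac{2r}{m+r}\le\varepsilon^2.\tag{10}$$
Define $\mathcal E(W)=(\rho_W,A_W)$ by
$$\rho_W(a)=\int P(a,\tilde\phi_W(x))\,dx,\qquad A_W(a,b)=\iint W(x,y)P(a,\tilde\phi_W(x))P(b,\tilde\phi_W(y))\,dx\,dy.$$

Let $V$ be the space of pairs $(\rho,A)$ of polynomial functions on the sphere and its square, of degree at most $m$ in each argument, with $A$ symmetric. Equip it with the $L^2(\sigma)\oplus L^2(\sigma\otimes\sigma)$ norm. The group $G=O(n)$ acts orthogonally by rotating the arguments, and $\mathcal E(W)\in V$ is determined up to this action. Section B.2 applies with $k=2m$ and $N\le2(m+1)^{2n}$. Thus $\log\Lambda=O(\varepsilon^{-4}\log(1/\varepsilon))$.

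**Decoding.** Call $(\rho,A)$ *valid* if $\rho$ is a probability density and $0\le A\le\rho\otimes\rho$. A valid pair defines the graphon $F=A/(\rho\otimes\rho)$ with vertex measure $\rho\sigma$, where $0/0=0$.

Suppose the vertex measures of two valid pairs are coupled so that $\Pr(a\ne a')\le\zeta$. Then
$$\mathbb E|F(a,b)-F'(a',b')|\le2\zeta+\|A-A'\|_1+2\|\rho-\rho'\|_1,\tag{11}$$
because $(\rho\otimes\rho)|F-F'|\le|A-A'|+|\rho\otimes\rho-\rho'\otimes\rho'|$.

For arbitrary $(\rho,A)\in V$, put $t=\int\rho_+\,d\sigma$ and
$$\rho^\circ=\frac{\rho_++(1-t)_+}{\max(t,1)},\qquad A^\circ=\min(A_+,\rho^\circ\otimes\rho^\circ).$$
This operation produces a valid pair, fixes valid pairs, and is $O(1)$-Lipschitz in $L^1$. Let $\mathcal D(\rho,A)\in\mathcal W$ be the resulting graphon. The map $\mathcal D$ is $G$-invariant. Applying (11) to a maximal coupling gives
$$d_{\rm cut}(\mathcal Du,\mathcal Dw)\le CD(u,w).\tag{12}$$

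**Reaching the decoded graphon.** The pair $\mathcal E(W)$ is valid, and its ratio kernel is $F_W(a,b)=\mathbb E[W(x,y)\mid a,b]$. On the space of pairs $(x,a)$, define
$$H(W,s)=(1-s)W(x,y)+sF_W(a,b).$$
This path runs from $W$ to $\mathcal D\mathcal E(W)$. Let $Q$ be conditional expectation given $a$. The operator of $F_W$ is $QT_WQ$, and
$$\|T_W-QT_WQ\|_{\rm op}\le2\|(I-Q)T_W\|_{\rm op}\le2\varepsilon+2\|(I-Q)S_W\|_{\rm HS}.$$
Predicting $\phi_W(x)$ by twice the first $r$ coordinates of $a$ and using (10), we obtain
$$\|(I-Q)S_W\|_{\rm HS}^2=\mathbb E\big|\phi_W(x)-\mathbb E[\phi_W(x)\mid a]\big|^2\le4\varepsilon^2.$$
Therefore
$$d_{\rm cut}(H(W,s),W)\le6\varepsilon.\tag{13}$$

**Dependence on the input.** Place $U$ and $W$ on a common space with $\|U-W\|_\square=\delta=d_{\rm cut}(U,W)$, and choose features as in Lemma B.1. With $\zeta=m2^m\sqrt r\,\delta^{1/4}$,
$$\|\rho_U-\rho_W\|_\infty\le\zeta,\qquad\|A_U-A_W\|_\infty\le2^{m+1}\zeta+4^m\delta.$$
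Couple the attached points maximally given $x$. They differ with probability at most $\zeta$, so (11) gives
$$D(\mathcal E(U),\mathcal E(W))+d_{\rm cut}(H(U,s),H(W,s))\le e^{O(m)}\delta^{1/4}.\tag{14}$$
In particular, $\mathcal E:\mathcal W\to V/G$ and $H:\mathcal W\times[0,1]\to\mathcal W$ are well defined and continuous.

**The map $\Phi$.** During the first half of the time interval, apply $H$ to both components. During the second half, apply $\Psi$ to $(\mathcal E(U),\mathcal E(W))$ and decode both components. Equivariance of $\Psi$ and invariance of $\mathcal D$ make this independent of the orbit representatives, and hence continuous on $\mathcal W^2\times[0,1]$. The three properties follow from Lemma B.3 and (12)–(14). ∎

### B.4 Combining the Scales

For $j\ge1$, let $\Phi_j$ and $K_j$ be given by Lemma B.4 with $\varepsilon_j=2^{-j}$. Define the decreasing sequences
$$\delta_j=(\varepsilon_j/K_j)^4,\qquad\theta_j=\tfrac12(\delta_{j+1}/K_j)^4.$$
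Choose continuous functions $\chi_j$ with values in $[0,1]$, equal to zero on $[0,\theta_j]$ and to one on $[2\theta_j,\infty)$.

Start with $z_0=(U,W)$. At stage $j$, follow the path
$$s\longmapsto\Phi_j\big(z_{j-1},\ s\,\chi_j(d_{\rm cut}(z_{j-1}))\big),\qquad s\in[0,1],$$
and call its endpoint $z_j$. If $d_{\rm cut}(z_{j-1})\ge2\theta_j$, the components merge. Otherwise they finish within $K_j(2\theta_j)^{1/4}=\delta_{j+1}$ of each other. In both cases $d_{\rm cut}(z_j)\le\delta_{j+1}$. Consequently, every stage $j\ge2$ moves each component by at most
$$6\varepsilon_j+K_j\delta_j^{1/4}=7\varepsilon_j.$$

Run stage $j$ during $[1-2^{1-j},1-2^{-j}]$. The movements are uniformly summable and $\mathcal W$ is complete. We obtain paths $U_t,W_t$ for $t\in[0,1]$, jointly continuous in $(U,W,t)$, with $U_1=W_1$. Define
$$M(U,W,\lambda)=\begin{cases}W_{2\lambda},&\lambda\le1/2,\\ U_{2-2\lambda},&\lambda\ge1/2.\end{cases}$$
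This is a continuous symmetric mixup rule. It is idempotent because no stage moves a pair at distance zero.

For small $\delta$, let $J$ be the largest index with $\theta_J\ge\delta$. The first $J$ stages do not move a pair at distance at most $\delta$, so $\omega_M(\delta)\le\delta+7\cdot2^{-J}$. The definitions give
$$16^J\le\log(1/\theta_J)\le\log(1/\delta)<\log(1/\theta_{J+1})=O(J16^J).$$
Hence $J\le\log\log(1/\delta)$ and $2^{-J}=O\big((J/\log(1/\delta))^{1/4}\big)$, which proves the theorem. ∎

## Appendix C. Proof of Theorem 3.4

### C.1 Alignment at One Scale

Fix $\varepsilon\in(0,1]$ and use the features of Section B.1. Let $\mu$ and $\nu$ be the vertex measures of $U$ and $W$. For $R\in O(r)$, put $c_R(x,x')=|\phi_U(x)-R\phi_W(x')|$. Let $\pi_R$ minimize
$$\mathcal J_R(\pi)=\int c_R\,d\pi+\varepsilon^4\,\mathrm{KL}(\pi\,\|\,\mu\otimes\nu)$$
over couplings. This is an information projection onto a convex set closed in total variation. By Csiszár (1975), the minimizer exists, is unique, and satisfies
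$$\mathcal J_R(\pi)\ge\mathcal J_R(\pi_R)+\varepsilon^4\,\mathrm{KL}(\pi\,\|\,\pi_R)\tag{15}$$
for every coupling $\pi$. Its density depends only on the features, since conditioning a density on them preserves the marginals and the first term and does not increase the second. So $\pi_R$ commutes with pullbacks.

Let $\pi'_{R'}$ be the minimizer for other graphons $U',W'$ on the same two spaces and a rotation $R'$. Put
$$\Delta=\|\phi_U-\phi_{U'}\|_{L^1}+\|\phi_W-\phi_{W'}\|_{L^1}+\|R-R'\|_{\rm op}.$$
The two objectives differ by at most $\Delta$ on every coupling. Adding their inequalities (15) and applying Pinsker's inequality gives
$$\mathrm{TV}(\pi_R,\pi'_{R'})\le\varepsilon^{-2}\sqrt\Delta.\tag{16}$$
Changing an alignment by $t$ in total variation changes its cost by $O(t)$. It also changes the interpolated graphon by $O(t)$ in cut distance, by maximal coupling.

Let $e(R)$ be the cost of $\pi_R$ as an alignment of $U$ and $W$. Draw $R$ with density proportional to $\exp(-\varepsilon^{-6}e(R))$ with respect to Haar measure, and interpolate linearly under $\pi_R$. Call the resulting mixture $\mathbf M_\varepsilon(U,W,\lambda)$. Haar invariance makes it independent of the isometries chosen for the features.

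**Lemma C.1 (Stability).** *With $h$ as in Theorem 3.4,*
$$\mathsf W_1\big(\mathbf M_\varepsilon(U,W,\lambda),\mathbf M_\varepsilon(U',W',\lambda)\big)=O(\varepsilon^{-9}h^{1/8}).$$

*Proof.* Optimally align $U$ with $U'$ and $W$ with $W'$, and apply Lemma B.1 to both pairs. For $R=R'$ we get $\Delta=O(\varepsilon^{-1}h^{1/4})$. By (16), the two costs $e(R)$ and the two interpolated graphons differ by $O(\varepsilon^{-3}h^{1/8})$, uniformly in $R$.

If two unnormalized log-densities differ by at most $t$, the normalized laws differ by at most $2t$ in total variation. The two random rotations can therefore be coupled to agree except with probability $O(\varepsilon^{-9}h^{1/8})$. ∎

Taking $h=0$ shows that $\mathbf M_\varepsilon$ is well defined on $\mathcal W^2\times[0,1]$.

**Lemma C.2 (Accuracy).** *If $d_{\rm cut}(U,W)\le\varepsilon^8$, the expected distance from the output to $U$ is $O(\varepsilon)$.*

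*Proof.* Place $U$ and $W$ on a common space by an optimal alignment. Lemma B.1 gives $\zeta:=\|\phi_U-\phi_W\|_{L^2}=O(\varepsilon)$.

Partition the unit ball into at most $(3/\varepsilon)^r$ cells of diameter at most $2\varepsilon$. Draw $x$, and redraw $x'$ independently conditional on $\phi_U(x')$ lying in the cell of $\phi_U(x)$. This coupling has relative entropy at most $r\log(3/\varepsilon)$ and satisfies $\mathbb Ec_I\le2\varepsilon+\zeta$. By minimality, $\int c_I\,d\pi_I=O(\varepsilon)$.

Under $\pi_I$, using (1) to replace $U,W$ by $S_U,S_W$,
$$\begin{aligned}e(I)&\le2\varepsilon+\mathbb E|S_U(x,y)-S_W(x',y)|+\mathbb E|S_W(x',y)-S_W(x',y')|\\&\le2\varepsilon+2\int c_I\,d\pi_I+\zeta=O(\varepsilon).\end{aligned}$$
By (16), $e(R)=O(\varepsilon)$ whenever $\|R-I\|_{\rm op}\le\varepsilon^6$. A volume bound for nets shows that this set has Haar measure at least $(\varepsilon^6/3)^{r^2}$. The Gibbs variational formula now gives
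$$\mathbb E\,e(R)\le-\varepsilon^6\log\int\exp(-\varepsilon^{-6}e(R))\,dR\le O(\varepsilon)+\varepsilon^6r^2\log(3\varepsilon^{-6})=O(\varepsilon).$$
The output is within $e(R)$ of $U$. ∎

### C.2 Choosing the Scale

Let $\delta=d_{\rm cut}(U,W)$. If $\delta=0$, use an alignment of cost zero. Otherwise draw $\xi$ uniformly from $[0,1]$, put
$$J=\max\big\{0,\lfloor\tfrac18\log_2(1/\delta)-\xi\rfloor\big\},\qquad\varepsilon=2^{-J},$$
and sample from $\mathbf M_\varepsilon$. This defines $\mathbf M$, and $\delta^{1/8}\le\varepsilon\le4\delta^{1/8}$. Properties 1 and 2 hold by construction. Using the same alignment shows that $\mathbf M$ is 1-Lipschitz in $\lambda$.

It remains to compare two pairs at the same $\lambda$. We may assume $0<h\le1/4$ and $\delta':=d_{\rm cut}(U',W')\le\delta$, so that $\delta-\delta'\le h$.

If $\delta\le h^{1/10}$, Lemma C.2 shows that the outputs are within expected distance $O(\delta^{1/8})$ of $U$ and $U'$, respectively. Their laws are therefore within $h+O(\delta^{1/8})=O(h^{1/80})$.

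If $\delta>h^{1/10}$, then $\delta'\ge\delta/2$. Using the same $\xi$, the two scales differ with probability $O(h/\delta)$. When they agree, Lemma C.1 applies. The distance between the laws is thus
$$O(h/\delta)+O(\delta^{-9/8}h^{1/8})=O(h^{1/80}).\qquad∎$$

## Appendix D. Scope and Limitations

**Exponents.** Theorems 3.1 and 3.3 leave the optimal logarithmic exponent between $1/4$ and $1/2$. The upper bound pays for the dimension of the rotation group, of order $\varepsilon^{-4}$, whereas the lower bound uses a cyclic group of size $\exp(\Theta(\varepsilon^{-2}))$. Theorem 3.3 quantifies the drift of its rule, not its full modulus of continuity. The exponent $1/80$ in Theorem 3.4 has not been optimized.

**Setting.** The lower bound concerns rules defined on unlabeled models. It does not apply when a node correspondence is given, and better rates may hold on restricted classes of graphons. The mixtures in Theorem 3.4 may have infinitely many components. We make no claims about running time or downstream classification accuracy.
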